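# Computing $d$ Bits of a Symmetric Eigenpair Takes $\Theta(\log n\,\log d/\log\log d)$ Shifted Solves for $\log^3 n\le d\le 2^{n^{1/3}}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapia and Whitley showed that the Projected Newton Method has order $1+\sqrt2$ for the symmetric eigenvalue problem. This places it between the Newton scheme of Peters and Wilkinson and Rayleigh Quotient Iteration. All three methods solve one shifted linear system per step, and their orders suggest that about $\log d$ solves give $d$ correct bits. That count presupposes a gap in the spectrum and a good starting point. We determine the count when neither is assumed. Let a real symmetric $n\times n$ matrix of norm at most one be accessible only through exact shifted solves and products. We give a randomized choice of real shifts that, from any starting vector, finds an approximate eigenpair with residual at most $2^{-d}$ in an expected $O(\log d\,\lceil\log n/\log\log d\rceil)$ solves. For large $n$ and $\log^3n\le d\le 2^{n^{1/3}}$, we prove that no method improves on this in the worst case by more than a constant factor, even with randomization, complex shifts and Sturm counts. In particular, no order greater than one can be attained uniformly in the gap and the dimension. We also obtain matching bounds, in a corresponding range, when shifts are chosen several at a time.

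## 1 Introduction

Tapia and Whitley (1987) compared several methods for finding an eigenvector-eigenvalue pair of a real symmetric matrix $A$. Each of them has the form

$$
(A-\sigma_kI)\hat x_{k+1}=x_k,\qquad x_{k+1}=\hat x_{k+1}/\|\hat x_{k+1}\|, \tag{1}
$$

up to scaling, and they differ in the rule for the shift $\sigma_k$. The rule of Peters and Wilkinson (1979) gives order 2, the Projected Newton rule gives order $1+\sqrt2$, and the Rayleigh quotient gives order 3.

An order is of interest because it predicts how many systems must be solved. However, the constants in the proof of Tapia and Whitley contain the reciprocal of the distance to the next eigenvalue, and convergence itself is one of their hypotheses. An iteration may approach a cluster rapidly, slow down on reaching the scale of the cluster, and then have to start again inside it. We therefore ask for the count directly. Given only that $A$ is $n\times n$ and $\|A\|\le1$, how many solves are needed to find some $x\ne0$ and $\lambda$ with

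$$
\|(A-\lambda I)x\|\le\varepsilon\|x\|,\qquad \varepsilon=2^{-d}\,? \tag{2}
$$

Norms are 2-norms, logarithms are to base 2, $d\ge4$ is real, and we write $t=\log d$ throughout.

A *solve* with shift $\sigma\in\mathbb C$ takes a vector $b\in\mathbb R^n$ and returns $(A-\sigma I)^{-1}b$. We count a product $Ab$ as a solve with shift $\infty$. If $\sigma$ happens to be an eigenvalue, the solve returns an eigenvector and the problem is finished. A *method* is any measurable rule, possibly randomized, that chooses shifts, right-hand sides and an output from the answers received so far. It has no other access to $A$. Arithmetic is exact, and storage and all other computation are free.

We show that, for large $n$ and $\log^3n\le d\le2^{n^{1/3}}$, the worst-case expected number of solves of the best method is

$$
\Theta\!\left(\frac{\log n\,\log d}{\log\log d}\right). \tag{3}
$$

For example, $n$ bits take $\Theta(\log^2n/\log\log n)$ solves. One might have expected a global stage of length $O(\log n)$ followed by a local stage of length $O(\log d)$. By (3), this is impossible: the two costs multiply, apart from the factor $\log\log d$.

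We prove more generally a result about *rounds*. In a round, a method names up to $m$ shifts and then performs one solve with each of them in turn. Each right-hand side may depend on all earlier answers. One round is enough to perform $m$ solves in parallel, to use one factorization $m$ times, or to apply a rational filter with $m$ poles. Under the conditions (9) below, the optimal number of rounds is within constant factors of

$$
\Phi=\frac{t\,\log n}{\log(2m)\,\log(mt)}. \tag{4}
$$

For $m=1$ this is (3).

The best published gap-free bounds known to us for this problem are linear in $d$, apart from the trivial bound of $n$ products. A bound $O(d)$ follows from the analysis of Wilkinson's shift by Hoffmann and Parlett (1978). Banks, Garza-Vargas and Srivastava (2021, 2022) obtained global linear convergence for nonsymmetric matrices. Louis and Vempala (2016) find the largest root of a real-rooted polynomial from $O(d\log n)$ evaluations. Lower bounds for eigenvalue computation by products alone were proved by Simchowitz, El Alaoui and Recht (2018) and by Braverman, Hazan, Simchowitz and Woodworth (2019).

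We borrow several ideas. Our algorithm uses the rational Krylov spaces of Ruhe (1984) and the inclusion intervals of Lehmann (1963); see also Parlett (1980). Lemma 3 adapts to shifted solves the reduction to block Krylov information of Chewi, de Dios Pont, Li, Lu and Narayanan (2023). For related lower bounds on linear systems, see Dereziński, Epperly and Meyer (2026) and Shamir (2026). The use of interpolation to limit the order of a method with memory goes back to Brent, Winograd and Wolfe (1973). Both of our bounds are proved in §2, and §3 records what remains open.

Our algorithm is itself of the form (1). The iterates $x_0,\dots,x_k$ of (1) span the vectors $P(A)x_k$ with $\deg P\le k$. Every right-hand side that we use lies in this span, so its solution is a known combination of $x_0,\dots,x_{k+1}$. Thus, after the single product $Ax_0$, only the rule for the shifts and the final linear combination are new.

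The form of (3) comes from spectra made of nested clusters. Passing from one level of clusters to the next can cost about $t$ solves. A method that keeps its earlier vectors is delayed this long only if the cluster has about $t$ branches. With that much branching, $n$ eigenvalues leave room for about $\log n/\log t$ levels.

## 2 Main result

We need four lemmas. The first two supply the steps of the algorithm.

The *residual* of a pair $(x,\sigma)$ is $\|(A-\sigma I)x\|/\|x\|$. An interval $[\alpha,\beta]$ is a *bracket* if we have a vector $x\neq0$, with $Ax$ known, such that

$$
F_{\alpha,\beta}(x)\equiv x^T(A-\alpha I)(A-\beta I)x\le0. \tag{5}
$$

This says that $x$ and the midpoint of the interval have residual at most $(\beta-\alpha)/2$. In particular, a bracket contains an eigenvalue.

**Lemma 1** *Let $[\alpha,\beta]$ be a bracket and $\alpha<\sigma<\beta$. One solve with shift $\sigma$ either yields an eigenvector or makes one of $[\alpha,\sigma]$ and $[\sigma,\beta]$ a bracket.*

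**Proof.** Suppose that $T=(A-\sigma I)^{-1}$ exists, and set

$$
x'=(A-\beta I)Tx=x+(\sigma-\beta)Tx,\qquad x''=(A-\alpha I)Tx=x+(\sigma-\alpha)Tx.
$$

Since $ATx=x+\sigma Tx$, both $Ax'$ and $Ax''$ are known. If $x'$ or $x''$ vanishes, then $x$ is an eigenvector. Otherwise we use the identity

$$
(\sigma-\alpha)(A-\beta I)+(\beta-\sigma)(A-\alpha I)=(\beta-\alpha)(A-\sigma I),
$$

which gives

$$
(\sigma-\alpha)F_{\alpha,\sigma}(x')+(\beta-\sigma)F_{\sigma,\beta}(x'')=(\beta-\alpha)F_{\alpha,\beta}(x)\le0.
$$

One of the two terms on the left is therefore nonpositive. □

Call a nonzero subspace $K$ *admissible* if $A$ is known on $K$ and $\dim(K+AK)\le\dim K+1$. If such a space is invariant, we can compute an eigenvector in it, and we stop. Otherwise, for real $\sigma$ and $T=(A-\sigma I)^{-1}$, choose $b\in K$ outside $(A-\sigma I)K$. Then

$$
K+TK=T(K+AK)=K+\operatorname{span}(Tb).
$$

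This larger space costs one solve, and it determines $T$ on $K$. It is again admissible, because $K+AK+A^2K$ has dimension at most $\dim K+2$.

Put

$$
g=\lfloor\sqrt m\rfloor,\qquad s=\lceil t/\log(g+1)\rceil. \tag{6}
$$

Let $0<R\le1$, and let $(y,\sigma_0)$ have residual at most $R/8$, with $Ay$ known. The *refinement* starts from $K=\operatorname{span}(y)$ and $\sigma=\sigma_0$, and repeats the following step.

> Let $r$ be the residual of the current pair $(y,\sigma)$, and let $T=(A-\sigma I)^{-1}$. Starting with $K_0=K$, form $K_{a+1}=K_a+TK_a$ for $0\le a<g(g+2)$. For each $1\le a<g(g+2)$, let $\theta$ be an eigenvalue of largest modulus of the compression of $T$ to $K_a$, with unit eigenvector $z$, and form the candidate $(Tz,\ \sigma+1/\theta)$. If some candidate has a residual $r_+$ with
> $$r_+\le r\,(4r/R)^g, \tag{7}$$
> the step is *accepted* and that candidate becomes the current pair. Otherwise the step is *rejected* and the pair is unchanged. In both cases replace $K$ by $K_{g(g+2)}$.

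Since $g(g+2)\le3m$, a step takes at most three rounds. The refinement *succeeds* when it meets a shift that is an eigenvalue, an invariant space, or a pair satisfying (2). The next lemma says that nearby eigenvalues delay it only in proportion to their number, however close together they are.

**Lemma 2** *Let $A$ be any symmetric matrix. If $[\sigma_0-R,\sigma_0+R]$ contains at most $3gs$ eigenvalues, counted with multiplicity, then the refinement succeeds within $5s$ steps.*

**Proof.** We may assume that no shift is an eigenvalue and no space is invariant. Take $\|y\|=1$. From $1=((A-\sigma I)y)^TTy$ we get $\|Ty\|\ge1/r$. Both $y$ and $Ty$ lie in $K_1$, so every candidate has $|\theta|\ge1/r$. An accepted step thus moves the shift by at most $r$. By (7) it also at least halves $r$. Hence $|\sigma-\sigma_0|\le R/4$ at all times. If $\Pi$ is the spectral projector of $A$ for $[\sigma_0-R,\sigma_0+R]$, it follows that $\|(I-\Pi)T\|\le2/R$.

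Consider one step, and let $v_a$ be a unit vector in $K_{a+1}$ orthogonal to $K_a$. For $a\geq1$, the vector $Tv_a$ is orthogonal to $K_{a-1}$, because $TK_{a-1}\subset K_a$. Therefore

$$
Tv_a\in\operatorname{span}(v_{a-1},v_a,v_{a+1})\qquad(1\le a\le g(g+2)-2).
$$

Divide the $g(g+2)$ vectors $v_a$ into $g$ groups of $g+2$ consecutive vectors. We claim that the step is accepted if some group $v_k,\dots,v_{k+g+1}$ has $\sum\|\Pi v_a\|^2\le3/4$.

Every $w$ in the span of such a group satisfies $\|(I-\Pi)w\|\ge\|w\|/2$. Applying this to $w=Tu$ gives

$$
\|Tu\|\le2\|(I-\Pi)Tu\|\le\frac4R\|u\|\qquad\text{for }u\in\operatorname{span}(v_{k+1},\dots,v_{k+g}). \tag{8}
$$

Take the candidate from $K_{k+g}$. For $0\le a<g$, let $z_a$ be the projection of $z$ on $\operatorname{span}(v_{k+a},\dots,v_{k+g-1})$. For $a\ge1$ we have

$$
|\theta|\,\|z_a\|^2=|(Tz_a)^Tz|=|(Tz_a)^Tz_{a-1}|\le\frac4R\|z_a\|\,\|z_{a-1}\|.
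$$

Thus $\|z_{g-1}\|\le(4r/R)^{g-1}$. The vector $Tz-\theta z$ is a multiple of $v_{k+g}$, so (8) gives

$$
\|Tz-\theta z\|=|(Tv_{k+g})^Tz_{g-1}|\le\frac4R\,(4r/R)^{g-1}.
$$

Now $(A-(\sigma+1/\theta)I)Tz=-(Tz-\theta z)/\theta$ and $\|Tz\|\ge|\theta|$. The residual of the candidate is therefore at most $\|Tz-\theta z\|/\theta^2\le r(4r/R)^g$. This proves the claim.

Let $P_K$ be the orthogonal projector on $K$. The trace of $\Pi P_K$ never decreases and never exceeds $3gs$. By the claim, a rejected step raises it by more than $3g/4$. So fewer than $4s$ steps are rejected, and at least $s$ of the first $5s$ steps are accepted. The number $4r/R$ starts at $1/2$ or less, and each accepted step replaces it by at most its $(g+1)$st power. It ends at most $2^{-(g+1)^s}\le2^{-d}$, and (2) follows. □

We can now state the algorithm. Take any $x_0\ne0$ and compute $Ax_0$. Since $\|A\|\le1$, the interval $[-1,1]$ is a bracket. Given a bracket $J=[\alpha,\beta]$, a *phase* consists of the following three stages. The algorithm stops as soon as it has a pair satisfying (2).

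1. *Search.* Cut $J$ at its midpoint and at the points $\alpha+\varepsilon(5/4)^i$ and $\beta-\varepsilon(5/4)^i$, for all $i\ge0$ with $\varepsilon(5/4)^i<(\beta-\alpha)/2$. Use Lemma 1 in an $(m+1)$-ary search over these cuts to make one of the pieces a bracket. If it is an end piece, its vector and midpoint satisfy (2). Otherwise let $R$ be its distance from the nearer end of $J$, and let $\sigma_0$ be its midpoint. Its half-length is at most $R/8$, and $[\sigma_0-R,\sigma_0+R]\subset J$.

2. *Refine.* Run $5s$ steps of the refinement, starting from the vector of this bracket and $\sigma_0$. Let $K$ be the final space.

3. *Choose.* Let $\hat A$ be a symmetric operator on $K+AK$ that agrees with $A$ on $K$ and has no shift of Stage 2 as an eigenvalue. Take $3gs+1$ of its eigenvalues $\theta_0\le\dots\le\theta_{3gs}$ in $[\sigma_0-R,\sigma_0+R]$. Choose one of the intervals $[\theta_{i-1},\theta_i]$ uniformly at random as the next bracket.

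Stage 3 uses no solves. We verify in the proof of the Theorem that it can be carried out.

We turn to the matrices for the lower bound. For these we assume

$$
n\ge n_0,\qquad d\ge\max\{\log^3n,\ (2m)^{16}\},\qquad mt\le n^{1/3}, \tag{9}
$$

where $n_0$ is a sufficiently large absolute constant. Define

$$
\begin{gathered}
q=\left\lfloor\frac{t}{16\log(2m)}\right\rfloor,\qquad B=8mq,\qquad L=\left\lfloor\frac{\log n}{2\log B}\right\rfloor,\\
\rho_0=n^{-8mq},\qquad \rho_i=\rho_{i-1}^{\,9m}\quad(1\le i\le q),\qquad \eta=\rho_q .
\end{gathered}
$$

By (9) we have $q\ge1$ and $8\le B\le mt\le n^{1/3}$. Hence $1\le L\le(\log n)/6$, and

$$
qL\ge\Phi/128. \tag{10}
$$

We also have $\eta^L>\varepsilon$, since

$$
\log(1/\eta^L)=8mq(9m)^qL\log n\le(18m^2)^q\log^2n\le(2m)^{5q}\log^2n\le d^{5/16}d^{2/3}<d. \tag{11}
$$

Take a rooted tree of depth $L$ in which every vertex other than a leaf has $B$ children. It has $\nu=B^L\le\sqrt n$ leaves. Assign the number $c=0$ to the root. If $u$ is the $k$th child of a vertex $w$ of depth $l$, set

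$$
c_u=c_w+\eta^l\,\frac{2k+\xi_u}{4B}\qquad(1\le k\le B), \tag{12}
$$

where the $\xi_u$ are independent and uniform on $[0,1]$. Since $\eta\le1/(8B)$, two properties hold at every vertex $w$ of depth $l$:

- The numbers assigned to $w$ and its descendants lie in $[c_w,c_w+\eta^l]$.
- Numbers in the subtrees of different children of $w$ are at least $\eta^l/(8B)$ apart.

Let $D$ be the diagonal matrix whose eigenvalues are the numbers $c_v$ at the leaves $v$, with fixed multiplicities $h_v\ge\lfloor\sqrt n\rfloor$ that sum to $n$. Our random matrix is $A=QDQ^T$, where $Q$ is uniformly distributed on the orthogonal group and independent of $D$. Its spectrum lies in $[0,1]$.

For the lower bound we allow *extended solves*. An extended solve accepts up to $n^{1/10}$ right-hand sides at once. If its shift is real, it also returns the Sturm count, which is the number of eigenvalues below the shift. By adding unused infinite shifts, we may assume that each round has exactly $m$ shifts. In $qL$ rounds a method uses at most $p=\lfloor n^{0.45}\rfloor$ right-hand sides, because $mqL\le n^{1/3}\log n$.

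Let $\omega_j(z)$ be the product of $(z-\sigma)(z-\bar\sigma)$ over the finite shifts of the first $j$ rounds. Define the nested spaces

$$
\mathcal R_j=\{P/\omega_j^2:\ P\text{ a real polynomial},\ \deg P\le4mj\}.
$$

Let $Z$ be an $n\times p$ matrix of independent standard Gaussian entries, independent of $D$.

**Lemma 3** *For any method that applies at most $qL$ rounds of extended solves to $A$, there is a randomized procedure with the following properties. It chooses shifts in rounds. After round $j$ it knows only the Sturm counts and the matrices $Z^T\varphi(D)Z$ for $\varphi\in\mathcal R_j$. Its shifts have the same joint distribution with $D$ as those of the method. Both are stopped if a shift is an eigenvalue.*

**Proof.** Fix $D$. We generate $Q$ only as it is needed, keeping two orthonormal lists $e_1,e_2,\dots$ and $f_1,f_2,\dots$ with $Qe_a=f_a$. Given the past, $Q$ is uniform among the orthogonal matrices that satisfy these relations. Suppose that we append to either list a vector determined by the past. Its partner is then uniform on the unit sphere orthogonal to the other list, and the same description of $Q$ holds for the longer lists.

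A solve is simulated in three steps. First, extend the $f_a$ by Gram–Schmidt until they span the right-hand sides. For each new partner, take an unused column of $Z$, orthogonalize it against the $e_a$, and normalize it. This has the required distribution, and it determines $Q^Tb$ for each right-hand side $b$. Second, apply $(D-\sigma I)^{-1}$, or $D$ if $\sigma=\infty$. Third, extend the $e_a$ until they span the real and imaginary parts of the results, and draw the new partners $f_a$ with independent random numbers. This determines the answers. The lists never contain more than $3p<n$ vectors.

Let $z_k$ be the columns of $Z$. By induction on the solves, every real vector formed on the side of the $e_a$ through round $j$ can be written as $\sum_k\varphi_k(D)z_k$, where $\varphi_k=P_k/\omega_j$ and $\deg P_k\le2mj$. The procedure stores the functions $\varphi_k$ in place of the vector. The three steps require only inner products of such vectors. These are available, because a product of two such functions belongs to $\mathcal R_j$. □

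Give round number $ql+i$ the label $(l,i)$, where $0\le l<L$ and $1\le i\le q$. A shift of round $(l,i)$ is *far* if it is infinite or if its distance from the spectrum is at least $\eta^l\rho_i$. The last lemma shows that far shifts can barely detect a small movement of the eigenvalues.

**Lemma 4** *Let $j=ql+i-1$ and $\rho=\rho_{i-1}$, and suppose that all shifts of the first $j$ rounds are far. If $\varphi\in\mathcal R_j$ and $|\varphi|\le1$ on the spectrum, then*

$$
|\varphi(c+h)-\varphi(c)|\le\rho
$$

*for every eigenvalue $c$ and every real $h$ with $|h|\le\eta^l\rho^{8m}/4$.*

**Proof.** Let $w_a$ be the ancestor at depth $a$ of the leaf of $c$. A *node of level $a$* is an eigenvalue in the subtree of a child of $w_a$ other than $w_{a+1}$. Select $4mq$ nodes at each of the levels $1,\dots,l$, and a further $4m(i-1)+1$ nodes at level $l$. At most $B-1$ nodes are needed at any level, so we can take them from different children. There are $4mj+1$ nodes in all. Lagrange interpolation of the numerator of $\varphi$ at the nodes $y$ gives

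$$
\varphi(z)=\sum_y\varphi(y)\,\frac{\omega_j(y)^2}{\omega_j(z)^2}\prod_{y'\ne y}\frac{z-y'}{y-y'}. \tag{13}
$$

Let $z$ be complex with $|z-c|\le\eta^l\rho/2$. Fix a node $y$ of level $a$, so that $|z-y|\le2\eta^a$. Write $(x)_+=\max(x,0)$. A node $y'\ne y$ of level $a'$ satisfies $|y-y'|\ge\eta^{\min(a,a')}/(8B)$. Hence

$$
\left|\frac{z-y'}{y-y'}\right|\le16B\,\eta^{(a'-a)_+}. \tag{14}
$$

Next let $\sigma$ be a finite shift of an earlier round $(l',i')$, or its conjugate. Since the shift is far, $|z-\sigma|\ge\eta^{l'}\rho_{i'}/2$. Using $|y-\sigma|\le|z-\sigma|+2\eta^a$ and $\rho_{i'}\ge\eta$, we obtain

$$
\left|\frac{y-\sigma}{z-\sigma}\right|\le
\begin{cases}
5\,\eta^{-(l'+1-a)_+}, & l'<l,\\[2pt]
5\,\eta^{-(l-a)}\rho_{i'}^{-1}, & l'=l.
\end{cases} \tag{15}
$$

Each round contributes at most $4m$ linear factors to $\omega_j^2$. The bounds in (15) exceed one, so we may count exactly $4m$.

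The powers of $\eta$ now cancel. For $l'<l$, the $4mq$ factors from the rounds $(l',\cdot)$ are matched by the first $4mq$ nodes of level $l'+1$. The $4m(i-1)$ factors from the rounds $(l,\cdot)$ are matched by the further nodes of level $l$. Omitting $y$ itself does no harm, since its exponent in (14) would be zero. Therefore

$$
|\varphi(z)|\le(4mj+1)(80B)^{4mj}\prod_{i'=1}^{i-1}\rho_{i'}^{-4m}.
$$

Since $B\ge8$, the factor before the product is at most

$$
(160B)^{4mqL}\le B^{16mqL}\le n^{8mq}\le\rho^{-1}.
$$

Also $\prod_{i'=1}^{i-1}\rho_{i'}\ge\rho^{1+1/9+1/81+\cdots}=\rho^{9/8}$. Thus $|\varphi|\le\rho^{-6m}$ on the disc $|z-c|\le\eta^l\rho/2$, which contains no pole. Cauchy's estimate gives $|\varphi'|\le4\eta^{-l}\rho^{-6m-1}$ on the disc of half that radius. Multiplying by $|h|$ gives the bound $\rho^{2m-1}\le\rho$. □

The four lemmas lead to the following result.

**Theorem** *Let $n\ge2$, $m\ge1$, $d\ge4$, $t=\log d$ and $\varepsilon=2^{-d}$.*

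*(a) For every real symmetric $n\times n$ matrix $A$ with $\|A\|\le1$ and every $x_0\ne0$, the algorithm above stops with probability one and returns a pair satisfying (2). It uses one product, and otherwise only ordinary solves with real shifts. Its expected number of rounds is at most*

$$
C\left\lceil\frac{t}{\log(2m)}\right\rceil\left\lceil\frac{\log n}{\log(mt)}\right\rceil,
$$

*where $C$ is an absolute constant.*

*(b) Assume (9), and let $A=QDQ^T$ be the random matrix above. Any method that uses fewer than $\Phi/128$ rounds returns a number within $\varepsilon$ of an eigenvalue of $A$ with probability at most $1/n$. This holds even for extended solves with complex shifts.*

**Remark.** Under (9), the bound in (a) is at most $4C\Phi$. By (b), a method that always achieves (2) needs at least $\Phi/256$ rounds in expectation on some matrix. The two parts therefore match. For $m=1$ and large $n$, condition (9) reduces to $\log^3n\le d\le2^{n^{1/3}}$, and we obtain (3). The eigenvalues of $D$ are multiple, and the proof uses this: the random weights that the columns of $Z$ give to the eigenspaces conceal the positions of the eigenvalues.

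**Proof.** Each part rests on one inequality. For (a), it says that a phase divides the expected number of eigenvalues in the bracket by $gs$. For (b), it says that moving a cluster slightly leaves the observed answers almost as likely as before.

We begin (a) by justifying Stage 3. Suppose that Stage 2 has not succeeded. Then $K$ has codimension one in $K+AK$. Let $w$ be a unit vector of $K+AK$ orthogonal to $K$. A symmetric operator on $K+AK$ that agrees with $A$ on $K$ is determined by known data and the one free parameter $w^T\hat Aw$.

Suppose that a shift $\sigma$ were an eigenvalue for two values of the parameter, with eigenvectors $u$ and $u'$. The two operators differ by a nonzero multiple of $ww^T$, so $(w^Tu)(w^Tu')=0$. One of the eigenvectors would then lie in $K$, and $\sigma$ would be an eigenvalue of $A$. This is not the case. Each shift thus excludes at most one value of the parameter, and $\hat A$ exists.

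Now run the refinement on $\hat A$ from the same initial pair. Whenever $(A-\sigma I)^{-1}b\in K$, we have $(\hat A-\sigma I)^{-1}b=(A-\sigma I)^{-1}b$. The run therefore reproduces the same spaces, candidates and residuals, and it too fails to succeed in $5s$ steps. By Lemma 2, $\hat A$ has at least $3gs+1$ eigenvalues in $[\sigma_0-R,\sigma_0+R]$.

Take orthonormal eigenvectors of $\hat A$ for $\theta_{i-1}$ and $\theta_i$. Some nonzero combination $x$ of them lies in $K$. Then $Ax=\hat Ax$, and the vectors $(A-\theta_{i-1}I)x$ and $(A-\theta_iI)x$ are orthogonal. So (5) holds, and $[\theta_{i-1},\theta_i]$ is a bracket contained in $J$. If $\theta_{i-1}=\theta_i$ for some $i$, this $x$ is an eigenvector of $A$ and we stop. Otherwise each eigenvalue of $A$ lies in at most two of the $3gs$ brackets.

Let $N_k$ be the number of eigenvalues of $A$ in the bracket after $k$ phases, with $N_k=0$ if the algorithm has stopped. We have shown that

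$$
\mathbb E\,N_{k+1}\le\frac{2}{3gs}\,\mathbb E\,N_k\le\frac{\mathbb E\,N_k}{gs}. \tag{16}
$$

Every bracket contains an eigenvalue. The probability that more than $k$ phases are needed is therefore at most $n(gs)^{-k}$. By (6) we have $gs\ge t\ge2$ and $4g^2\ge m$, so $(gs)^5\ge4g^2t\ge mt$. The expected number of phases is thus at most $\lceil5\log n/\log(mt)\rceil+2$.

Stage 1 has at most $4+2d/\log(5/4)\le8d$ pieces. In each round we name up to $m$ cuts that divide the remaining pieces as evenly as possible. We apply Lemma 1 to them from left to right, until the left-hand interval is selected or the cuts are used up. This takes at most $\lceil(t+3)/\log(m+1)\rceil$ rounds. Stage 2 takes at most $15s$ rounds. Since $(g+1)^4\ge(m+1)^2\ge2m$, a phase takes $O(\lceil t/\log(2m)\rceil)$ rounds. This proves (a).

For (b), note that by (10) the method uses at most $qL-1$ rounds. Pad it to exactly that many, and regard its output as a shift of round $qL$. If that shift is far, its distance from the spectrum is at least $\eta^{L-1}\rho_q=\eta^L$, which exceeds $\varepsilon$ by (11). It therefore suffices to show that, with probability at least $1-1/n$, all shifts of the procedure in Lemma 3 are far.

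Let $Z_v$ consist of the $h_v$ rows of $Z$ that belong to the leaf $v$, and put $W_v=Z_v^TZ_v$. The procedure observes

$$
Z^T\varphi(D)Z=\sum_v\varphi(c_v)W_v. \tag{17}
$$

The family $W=(W_v)$ is independent of the $\xi_u$. On positive definite matrices it has the Wishart density

$$
\gamma(W)=\text{const}\cdot\prod_v(\det W_v)^{(h_v-p-1)/2}\exp(-\tfrac12\operatorname{tr}W_v).
$$

Call $W$ *typical* if every $W_v$ has its spectrum in $[2,3n]$. For $a>0$, the singular values of a standard Gaussian $h\times p$ matrix with $h\ge p$ all lie within $\sqrt p+a$ of $\sqrt h$, except with probability at most $2e^{-a^2/2}$ (Davidson and Szarek (2001), Theorem II.13). Take $a=\sqrt{h_v}/4$ and use $p\le h_v/16$. It follows that $W$ is typical except with probability at most $2\nu e^{-\lfloor\sqrt n\rfloor/32}\le1/(2n)$.

Fix a round $(l,i)$, one of its $m$ shifts $\sigma$, and a leaf $v_0$. Put $j=ql+i-1$ and $\rho=\rho_{i-1}$. Let $\mathcal E$ be the event that $W$ is typical, all shifts of the first $j$ rounds are far, and $|\sigma-c_{v_0}|<\eta^l\rho_i$. We shall bound its probability.

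Let $u$ be the vertex of depth $l+1$ on the path to $v_0$. Condition on the random numbers of the procedure and on all the variables in (12) except $\xi=\xi_u$. Changing $\xi$ translates the eigenvalues in the subtree of $u$, with slope $\eta^l/(4B)$, and leaves the others fixed.

Choose bases of $\mathcal R_0\subset\mathcal R_1\subset\cdots$ by successive extension, each extension depending measurably on the shifts named so far. The *record* $\tau$ after $j$ rounds consists of the Sturm counts and the list $M$ of the matrices (17) for the basis of $\mathcal R_j$. The record determines all shifts through round $j+1$.

Fix $\tau$ and $\xi$ such that no shift of the first $j$ rounds is an eigenvalue. Then (17) defines a linear map $\Lambda_{\tau,\xi}:W\mapsto M$. Since $\nu\ge BL>4mj$, a function in $\mathcal R_j$ is determined by its values on the spectrum, and so this map is onto. Given $\xi$, the record has the density

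$$
f_\xi(\tau)=\det(\Lambda_{\tau,\xi}\Lambda_{\tau,\xi}^T)^{-1/2}\int_{\Lambda_{\tau,\xi}W=M}\gamma(W), \tag{18}
$$

where the integral is taken with respect to Lebesgue measure on the affine subspace. We set $f_\xi(\tau)=0$ if the counts in $\tau$ are wrong for $\xi$, or if a shift of the first $j$ rounds is an eigenvalue.

Formula (18) is valid although the shifts are adaptive. On the affine set of all $W$ that produce a given record through one round, the linear map of the next round is fixed. Hence (18) follows by applying Fubini's theorem one round at a time. Restricting the integral to typical $W$ gives in the same way the density $f^\circ_\xi(\tau)$ of the record on the event that $W$ is typical.

We claim that, if the shifts of the first $j$ rounds of $\tau$ are far for $\xi$, then

$$
f^\circ_\xi(\tau)\le2f_{\xi'}(\tau)\qquad\text{for all }\xi'\in[0,1]\text{ with }|\xi'-\xi|\le\rho^{8m}. \tag{19}
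$$

Let $c'_v$ be the eigenvalues for $\xi'$. They differ from the $c_v$ by at most $\eta^l\rho^{8m}/4$, while the earlier shifts are at least $\eta^l\rho$ from the spectrum. No eigenvalue reaches a shift, so the Sturm counts do not change.

On the subspace of $\mathbb R^\nu$ formed by the vectors $(\varphi(c_v))_v$ with $\varphi\in\mathcal R_j$, define a linear map $G$ by

$$
G\,(\varphi(c_v))_v=(\varphi(c'_v)-\varphi(c_v))_v.
$$

Extend $G$ by zero on the orthogonal complement. Lemma 4 gives $\|G\|\le\sqrt\nu\,\rho\le n^{-7}$. Let $\Psi$ be the map on families $W$ that applies $(I+G^T)^{-1}$ to the index $v$, separately for each matrix entry. Then $\|\Psi-I\|\le2n^{-7}$, and

$$
\sum_v\varphi(c'_v)(\Psi W)_v=\sum_v\varphi(c_v)W_v\qquad(\varphi\in\mathcal R_j).
$$

In other words, $\Lambda_{\tau,\xi'}\Psi=\Lambda_{\tau,\xi}$.

Measure families by the norm $(\sum_v\|W_v\|_F^2)^{1/2}$, and note that $\nu p\le n$. A typical $W$ has norm at most $3n^{3/2}$, so $\Psi$ moves it by at most $6n^{-11/2}$. On the segment from $W$ to $\Psi W$, all eigenvalues of all the matrices are at least 1. There the gradient of $\ln\gamma$, whose blocks are $((h_v-p-1)W_v^{-1}-I)/2$, has norm at most $n^{3/2}$. Finally, $\Psi$ acts on a space of dimension at most $n^2$. For typical $W$ we conclude that

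$$
|\det\Psi|\,\gamma(\Psi W)\ge(1-2n^{-7})^{n^2}e^{-6n^{-4}}\gamma(W)\ge\tfrac12\gamma(W).
$$

Making the linear change of variables $W\mapsto\Psi W$ in formula (18) for $f_{\xi'}(\tau)$ now proves (19).

The values $\xi'$ allowed in (19) fill an interval of length at least $\rho^{8m}$. Averaging over them gives

$$
f^\circ_\xi(\tau)\le2\rho^{-8m}\int_0^1f_{\xi'}(\tau)\,d\xi'.
$$

For a fixed record the shift $\sigma$ is fixed. The condition $|\sigma-c_{v_0}|<\eta^l\rho_i$ then confines $\xi$ to an interval of length at most $8B\rho_i=8B\rho^{9m}$. Integrate over the $\xi$ allowed by $\mathcal E$, and then over $\tau$, which includes summing over the counts. We obtain

$$
\Pr(\mathcal E)\le8B\rho^{9m}\cdot2\rho^{-8m}\int_0^1\!\!\int f_{\xi'}(\tau)\,d\tau\,d\xi'\le16B\rho^m\le16Bn^{-8}.
$$

If $W$ is typical and some shift is not far, then one of the events $\mathcal E$ occurs in the first round containing such a shift. There are $mqL\nu\le n$ of these events. The probability that some shift is not far is therefore at most $1/(2n)+16Bn^{-7}\le1/n$. This proves (b). □

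A method that attained order $\kappa$ uniformly, after an initial stage of $k_0$ solves, would deliver $d$ bits in $k_0+\log_\kappa d$ solves. The Theorem excludes this even when the initial stage is as long as a small power of $n$.

**Corollary** *For every $\kappa>1$ there is a $\delta>0$ with the following property. For all sufficiently large $n$, no method achieves (2) with probability at least $1/2$ within $n^\delta+\log_\kappa d$ solves for every $d\ge4$ and every symmetric $n\times n$ matrix with $\|A\|\le1$.*

**Proof.** Choose $\delta\le1/3$ with $1/(128\delta)>1+1/\log\kappa$. Take $m=1$ and $t=n^\delta$. Then (9) holds for large $n$, and

$$
n^\delta+\log_\kappa d=t\,(1+1/\log\kappa)<t/(128\delta)=\Phi/128.
$$

A pair satisfying (2) has $\lambda$ within $\varepsilon$ of an eigenvalue, so part (b) applies. □

## 3 Conclusion

The orders $2$, $1+\sqrt2$ and $3$ describe the passage through one level of the spectrum. Without a gap assumption, and in the range of (3), a method can be forced through about $\log n/\log\log d$ such levels. Complex shifts, Sturm counts and blocks of up to $n^{1/10}$ right-hand sides save at most a constant factor. The best count is attained by the iteration (1) with real shifts, once the rule for the shifts may use the earlier iterates and make an occasional random choice.

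These results concern one unspecified eigenpair, in exact arithmetic, with access to $A$ through solves alone. They do not apply to algorithms that read the entries of $A$, and we have not studied rounding errors or tried to sharpen the constants. The upper bound holds for every $d\ge4$, but we have proved a matching lower bound only under (9). We have not determined the exact count for $d<\log^3n$ or for $d>2^{n^{1/3}}$, nor the best count for deterministic methods.
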